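# Sampling the Unobserved Component Beyond Irreducibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture proportion estimation is often a step toward recovering the component of a mixture that is never observed. We ask how accurately one can *generate an observation* from this component, given $n$ observations each from the mixture and from the other component. We find that the failure of irreducibility makes this task easier. Suppose the posterior probability of the observed component is $\beta$-Hölder on $[0,1]^d$, is known on a subset, and is at most $1-\varepsilon$. We determine the minimax total variation error up to constants, for every $\beta>0$ and uniformly in $\varepsilon$. Under irreducibility the error is $n^{-\beta/(2\beta+d)}$, the rate of density estimation. For fixed $\varepsilon>0$ it is $n^{-\beta/d}$, and two further regimes lie in between. We also show that the forms of side information that identify the mixture proportion differ sharply for sampling. The posterior at one known point gives the fast rate, whereas its supremum over a cube gives only $(\log n/n)^{\beta/(2\beta+d)}$.

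## 1. Introduction

Consider probability distributions related by
$$F=(1-\kappa^*)G+\kappa^*H,$$
with $n$ i.i.d. observations from each of $F$ and $H$, and none from $G$. Mixture proportion estimation (MPE) seeks the weight $\kappa^*$. Often the object of interest is $G$ itself: the background in a gamma spectrum, or the negative class in learning from positive and unlabeled data.

Blanchard et al. (2010) identified $\kappa^*$ through *irreducibility*, which says that the posterior probability of $H$ comes arbitrarily close to one. Zhu et al. (2023) described applications in which the posterior stays away from one. They restored identifiability with an upper bound on the posterior that is tight somewhere, and used it to subsample $F$. Hirose et al. (2026) instead use conditional independence. In these works, the failure of irreducibility is a difficulty to be repaired.

This paper asks whether subsampling can remove $H$ altogether, so that the retained point is distributed as $G$. The obvious method estimates the posterior and rejects accordingly, and its guarantee is the estimation error. We show that this guarantee is optimal under irreducibility, and that it can be improved polynomially when irreducibility fails. We give the exact order of the optimal error throughout the transition, and a sampler that attains it without knowing $\kappa^*$. All proofs are in the appendix.

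## 2. Problem Setup and Background

### 2.1. Posterior and Gap

Let $f,g,h$ be the densities of $F,G,H$ on $[0,1]^d$. The posterior probability that an observation from $F$ came from $H$ is $\eta=\kappa^*h/f$. With $\kappa(F|H)=\operatorname{ess\,inf}_{h>0}f/h$, one has $\sup\eta=\kappa^*/\kappa(F|H)$ (Zhu et al., 2023). The *gap* $1-\sup\eta$ therefore vanishes exactly under irreducibility.

Fix $\beta>0$, a constant $L$, and a nonempty measurable set $A$. Write $\|\cdot\|_\beta$ for the Hölder norm, which involves derivatives up to order $\lceil\beta\rceil-1$.

**Definition 2.1.** For $0\le\varepsilon\le1/4$, the class $\mathcal P(\varepsilon)$ consists of all mixtures with
$$L^{-1}\le f\le L,\qquad \|\eta\|_\beta\le L,\qquad L^{-1}\le\kappa^*\le1-L^{-1},$$
$$\eta\le1-\varepsilon\ \text{ everywhere},\qquad \eta\ge L^{-1}\ \text{ on }A.$$

No smoothness is required of $f$, $g$ or $h$. We take $L\ge L_0(\beta,d,A)$, so that the class contains the examples in our lower bounds.

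### 2.2. Side Information

We consider the two kinds of side information in Section 3 of Zhu et al. (2023). Each identifies $\kappa^*$.

* **Local posterior:** the restriction of $\eta$ to $A$ is given.
* **Local supremal posterior (LSP):** only the number $s=\sup_A\eta$ is given.

### 2.3. Sampling Error

**Definition 2.2.** A *sampler* is a randomized rule that receives the two samples and the side information, and returns a point $Z$. It may depend on $\beta,L,A,\varepsilon$. The minimax sampling error is
$$\inf_{\text{samplers}}\ \sup_{\mathcal P(\varepsilon)}\ \mathrm{TV}\big(\mathrm{Law}(Z),G\big),$$
where the law is taken over both the data and the randomization. We denote it by $\mathcal R_n(\varepsilon)$ under the local posterior, and by $\mathcal R_n^{\rm LSP}(\varepsilon)$ under LSP.

Raskhodnikova et al. (2021) use the same criterion for private sampling. Throughout,
$$\gamma=\beta/d,\qquad \varepsilon_n=n^{-\beta/(2\beta+d)},\qquad\text{so that}\quad (n\varepsilon_n^2)^{-\gamma}=\varepsilon_n .$$
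The quantity $\varepsilon_n$ is our benchmark. Even when $F$ is uniform and $\kappa^*$ is known, *estimating* $G$ in total variation is a Hölder density estimation problem, whose classical rate is $\varepsilon_n$ (Devroye & Györfi, 1985).

## 3. The Minimax Sampling Error

**Theorem 3.1 (Sampling Under a Local Posterior).** *Let $A$ have positive measure and not be dense. Put $\bar\varepsilon=\max(\varepsilon,\varepsilon_n)$. For all $n\ge n_0$ and all $\varepsilon\in[0,1/4]$,*
$$\mathcal R_n(\varepsilon)\asymp\Big(\frac1{n\bar\varepsilon}\Big)^{\gamma}+\Big(\frac1{n\bar\varepsilon^2\log n}\Big)^{\gamma}+\frac1{\bar\varepsilon}\Big(\frac1{n\bar\varepsilon^2}\Big)^{2\gamma}.\tag{1}$$
*The constants and $n_0$ depend only on $\beta,d,L,A$. The lower bound holds even if $F$ and $\kappa^*$ are known and the gap equals $\varepsilon$.*

There are four regimes.

| Gap | Minimax sampling error |
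|---|---|
| $\varepsilon\ge1/\log n$ | $(n\varepsilon)^{-\beta/d}$ |
| $(\log n/n)^{\beta/(2\beta+d)}\le\varepsilon\le1/\log n$ | $(n\varepsilon^2\log n)^{-\beta/d}$ |
| $\varepsilon_n\le\varepsilon\le(\log n/n)^{\beta/(2\beta+d)}$ | $\varepsilon^{-1}(n\varepsilon^2)^{-2\beta/d}$ |
| $\varepsilon\le\varepsilon_n$ | $n^{-\beta/(2\beta+d)}$ |

Under irreducibility, producing a single observation is as hard as estimating the whole density. With a fixed gap, the error is below the parametric rate when $\beta>d/2$, and below $1/n$ when $\beta>d$.

The fast rate also yields many observations. For a fixed gap, splitting the data into $k$ parts gives $k$ outputs whose joint law is within $Ck(k/n)^\gamma$ of $G^{\otimes k}$. This tends to zero for $k=o(n^{\beta/(\beta+d)})$.

Under LSP, the answer depends on whether the location of the supremum is known.

**Theorem 3.2 (Sampling Under LSP).** *Fix $\varepsilon\in(0,1/4]$, and let constants depend on it.*

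*(a) If $A$ is a single point, then $\mathcal R_n^{\rm LSP}(\varepsilon)\asymp n^{-\beta/d}$.*

*(b) If $A$ is a closed cube of positive volume, then $\mathcal R_n^{\rm LSP}(\varepsilon)\asymp(\log n/n)^{\beta/(2\beta+d)}$.*

## 4. Tilted Subsampling (TiSu)

### 4.1. Method

Pool the samples, so that observations follow $Q=(F+H)/2$. There is a function $\rho\gtrsim\varepsilon$ with $dG\propto\rho\,dQ$. A bounded number of observations near $x$ yields a $\pm1$-valued *coin* whose mean is close to $\rho(x)$. Rejection sampling, however, needs a *nonnegative* weight with this mean.

Averaging about $\varepsilon^{-2}$ coins makes negative values rare. But collecting that many requires a wide neighborhood, which introduces bias. TiSu cancels this bias using a few coins from a much narrower neighborhood. Let $\rho_c$ and $\rho_f$ be the means of the coarse and fine coins, and let $b\asymp\varepsilon$. The cancellation rests on
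$$(\rho_c-b)+b\,e^{(\rho_f-\rho_c)/b}=\rho_f+O\big((\rho_f-\rho_c)^2/b\big).$$
Because of the gap, both terms on the left are positive. This suggests the weight
$$W=(\bar V_N-b)_++b\prod_{i=1}^m\Big(1+\frac{V_i'-V_i}{bm}\Big),\qquad m\ge2/b.\tag{2}$$
Here $\bar V_N$ averages $N$ coarse coins, the $V_i$ are further coarse coins, and the $V_i'$ are fine coins.

> **Algorithm 1: TiSu**
> **Input:** the two samples, the side information, and a cap $B$.
> 1. Take an unused observation $x\sim Q$.
> 2. Compute a weight $W\ge0$ from unused observations near $x$.
> 3. With probability $\min(W/B,1)$, **return** $x$. Otherwise go to step 1.

The weight (2) suffices for a fixed gap. For Theorem 3.1 we use a multilevel version, which also corrects the effect of taking the positive part.

Each term of (1) has its own source. The first comes from $m\gtrsim1/\varepsilon$, which keeps the product nonnegative. The second comes from $m\gtrsim1/(\varepsilon^2\log n)$, which keeps the product below a small power of $n$, so that some candidate is accepted. The third is the second-order error of the cancellation.

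### 4.2. Practical Scenarios

We return to the three applications of Zhu et al. (2023), under the conditions of Definition 2.1.

**Unfolding.** A background that contributes a fixed fraction of the counts at every energy provides the gap. If the source fraction is known at one energy, Theorem 3.2(a) generates background events at the fast rate.

**Domain adaptation.** Under covariate shift with posterior lift, the source posterior dominates $\eta$ and touches it at an unspecified place. The examples proving Theorem 3.2(b) have this form, with source posterior $1/2$. The slow lower bound therefore applies even when the source distribution is known.

**Reported at random.** A known reporting probability that is at most $1-\varepsilon$ bounds $\eta$ everywhere. It equals $\eta$ on the set $A$ of people who certainly have the condition. Theorem 3.1 then applies.

## 5. Limitation of Previous Work

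**Estimating the component.** Katz-Samuels et al. (2019) recover components of mixtures through signed combinations of empirical measures, which cannot be sampled. Nonnegative weights can be obtained from an estimated posterior (Elkan & Noto, 2008). In particle physics they are obtained by regression or local averaging of signed weights (Nachman & Thaler, 2020; Andersen & Maier, 2022). These are the closest methods, and we know of no minimax theory for their output law. Robert & Stoehr (2024) simulate signed mixtures whose densities are known.

**Bernoulli factories.** Turning signed coins into a nonnegative weight is a Bernoulli factory problem (Keane & O'Brien, 1994; Jacob & Thiery, 2015). The need for a gap when the target is linear is well known (Nacu & Peres, 2005; Huber, 2016). Taylor (2026) treats query tails for dice. In those problems the exact coin or die is available. Here no observation falls at $x$, and taking more coins increases their bias.

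**Sampling without learning.** Canonne et al. (2018) and Axelrod et al. (2020) show in other settings that generating observations can be easier than learning. Their results do not give rates for subtracting an unknown component.

**Techniques.** The product in (2) is a fixed-length version of the Poisson estimator (Beskos et al., 2006). Bias at the nearest-neighbor scale is familiar from matching (Abadie & Imbens, 2006). Our lower bounds adapt Assouad's cube and, for Theorem 3.2(b), the moment-matching idea of Lepski et al. (1999).

## 6. Conclusion

The gap that biases classical MPE also determines how well the unobserved component can be sampled. Equation (1) gives this dependence without logarithmic slack. The results are theoretical: TiSu needs $\beta$, $L$ and a lower bound on the gap, and we have not optimized its constants or tested it. We make no claim of optimality for many joint outputs.

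## Appendix A. Proofs

Write $\kappa=\kappa^*$. Constants $c,C$ depend only on $\beta,d,L,A$, and in A.5 also on $\varepsilon$. We assume $n$ is large. "Polylog" denotes a factor bounded by a fixed power of $\log n$.

### A.1. Local Coins

Toss a fair bit $I$, and take the next observation from $H$ if $I=1$ and from $F$ otherwise. This produces $n$ i.i.d. *pooled* pairs $(X,I)$. The marginal $Q$ has a density bounded above and below. The regression function
$$p(x)=P(I=1\mid X=x)=\frac{\eta(x)}{\kappa+\eta(x)}$$
satisfies $\|p\|_\beta\le C$. Direct calculation gives
$$1-(1+\kappa)p=\frac{\kappa(1-\eta)}{\kappa+\eta},\qquad \big(1-(1+\kappa)p\big)\,dQ=\frac{1-\kappa}2\,dG.\tag{3}$$

Let $D$ be the dimension of the space of polynomials of degree less than $\beta$. Choose $D$ unisolvent points in the open unit cube, and surround them by small disjoint *cells*. By continuity, interpolation from any choice of one point per cell is uniquely solvable. Moreover, its Lagrange functions satisfy $\sum_i|\ell_i|\le\Lambda$ on the cube, for a constant $\Lambda$. Every subcube inherits cells by scaling.

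A *supply of volume $v\le1$* is a pooled subsample together with the grid of side $1/\lfloor v^{-1/d}\rfloor$. Given $x$, take one unused pair $(X_i,I_i)$ from each cell of the grid cube containing $x$, and set $\hat p=\sum_i\ell_i(x)I_i$. Interpolation reproduces the Taylor polynomial of $p$ at $x$, so
$$|\hat p|\le\Lambda,\qquad|E\hat p-p(x)|\le Cv^\gamma.\tag{4}$$

Under the local posterior, take one more pooled pair $(X',I')$ and put
$$U=\mathbf 1_A(X')\big[I'(1-\hat p)-(1-I')\,\eta(X')\,\hat p\big].$$
A *coin at $x$* is a variable $V\in\{\pm1\}$ with $E[V\mid U]=U/(2+2\Lambda)$. Its mean lies in $[-1/2,1/2]$. Since $\int_A\eta\,dF=\kappa H(A)$, (4) gives
$$|EV-\rho(x)|\le C_1v^\gamma,\qquad\text{where}\quad\rho=\frac{H(A)}{4+4\Lambda}\big(1-(1+\kappa)p\big).\tag{5}$$
By (3), there is a known constant $c_0>0$ such that, with $b=c_0\varepsilon$,
$$\rho\,dQ\propto dG,\qquad \int\rho\,dQ\ge c,\qquad 5b\le\rho\le1/2.\tag{6}$$

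### A.2. The Multilevel Weight

Suppose $b>0$. Put
$$N=\lceil8/b^2\rceil,\qquad N_j=4^jN,\qquad b_j=2^{-j}b,\qquad w_j=\exp(-2^{j-1}).$$
Define a function $S_j$ of $N_j$ coins recursively. Let $S_0=\bar V_N-2b$, and let $S_{j+1}$ be the average of $\min(S_j,b_j)$ over four disjoint blocks of coins. Set
$$\varphi_j=(S_j-b_j)_+,\qquad \xi_j=\frac12\sum_{i\le N_j}\big(\varphi_j|_{V_i=1}-\varphi_j|_{V_i=-1}\big).$$
Let $u_j(r)=E_r\varphi_j$, where under $E_r$ the coins are i.i.d. with mean $r$.

**Lemma A.1.** *We have $0\le\xi_j\le1$. For $r\in[4b,1/2]$ and $J\ge0$,*
$$E_r\xi_j^2\le E_r\xi_j=u_j'(r)\le Cw_j,\qquad|u_j''(r)|\le Cw_j/b_j,$$
$$\Big|\,2b_J+\sum_{j=0}^J\big(u_j(r)+b_j\big)-r\,\Big|\le bw_J.$$

*Proof.* Changing one coin from $-1$ to $1$ increases $\varphi_j$ by an amount in $[0,2/N_j]$. Hence $0\le\xi_j\le1$. Differentiating the product measure gives $u_j'=E_r\xi_j$.

Let $\Gamma_j=(b_j-S_j)_+$, $\lambda_j=8\cdot4^j/b$, and $\mu_j=E_re^{\lambda_j(b_j-S_j)}$. Hoeffding's lemma gives
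$$\mu_0\le\exp\big(-\lambda_0b+\lambda_0^2/(2N)\big)\le e^{-4}.$$
We have $b_{j+1}-S_{j+1}=\bar\Gamma_j-b_{j+1}$, where $\bar\Gamma_j$ averages four independent copies of $\Gamma_j$. Therefore
$$\mu_{j+1}\le e^{-8\cdot2^{j+1}}(1+\mu_j)^4,$$
and $\mu_j\le e^{-4\cdot2^j}$ by induction. Also $P(\Gamma_j>0)\le\mu_j$ and $E\Gamma_j\le\mu_j/\lambda_j\le bw_j$.

Now $ES_j=u_j+ES_{j+1}$, with $ES_0=r-2b$ and $ES_{J+1}=b_J-E\Gamma_J$. By telescoping, the expression inside the absolute value in the lemma equals $E\Gamma_J$.

For any function $\phi$ of $N_j$ coins, Cauchy–Schwarz with the score gives
$$\Big|\frac{d}{dr}E_r\phi\Big|\le\sqrt{\frac{N_j\operatorname{Var}_r\phi}{1-r^2}}\le\frac6{b_j}\sqrt{\operatorname{Var}_r\phi}.$$
For $j\ge1$ we have $\varphi_j=(b_j-\bar\Gamma_{j-1})_+$, so $\operatorname{Var}\varphi_j\le4b_j^2\mu_{j-1}$. Thus $u_j'\le12e^{-2^j}$. This also holds for $j=0$, because $\xi_0\le1$. Taking $\phi=\xi_j$ now bounds $u_j''$. ∎

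Fix an integer $m\ge2/b$ and put $m_j=4^jm$. At level $j$, compute $\varphi_j$ and $\xi_j$ from coins of mean $\rho_j$. Take $m_j$ further coins $V_i$ of mean $\rho_j$, and $m_j$ coins $V_i'$ of mean $\rho_j'$. All coins are independent. Define
$$\Pi_j=\prod_{i\le m_j}\Big(1+\frac{\xi_j(V_i'-V_i)}{b_jm_j}\Big),\qquad W=2b_J+\sum_{j=0}^J(\varphi_j+b_j\Pi_j).\tag{7}$$
Since $b_jm_j\ge2$, we have $W\ge0$.

**Lemma A.2.** *Let $\rho\in[5b,1/2]$. For each $j\le J$, suppose that $\rho_j,\rho_j'\le1/2$ and that both lie within $\Delta_j\le b_j/2$ of $\rho$. Then*
$$|EW-\rho|\le C\sum_{j\le J}w_j\Big(|\rho_j'-\rho|+\frac{\Delta_j^2}{b_j}\Big)+bw_J,$$
*and $(EW^k)^{1/k}\le C\exp\big(2k/(b^2m)\big)$ for every $k\ge1$.*

*Proof.* Put $z=\xi_j(\rho_j'-\rho_j)/b_j$, so that $|z|\le1$. Then $E[\Pi_j\mid\xi_j]=(1+z/m_j)^{m_j}$, which is within $z^2$ of $1+z$. By Lemma A.1 and Taylor's theorem,
$$\begin{aligned}E(\varphi_j+b_j\Pi_j)&=u_j(\rho_j)+b_j+u_j'(\rho_j)(\rho_j'-\rho_j)+O(w_j\Delta_j^2/b_j)\\&=u_j(\rho)+b_j+u_j'(\rho_j)(\rho_j'-\rho)+O(w_j\Delta_j^2/b_j).\end{aligned}$$
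Summing over $j$ and applying Lemma A.1 proves the first claim.

The inequality $1+y\le e^y$ and Hoeffding's lemma give
$$E[\Pi_j^k\mid\xi_j]\le\exp\big(k+2k^2/(b_j^2m_j)\big).$$
We have $b_j^2m_j=b^2m$, $\varphi_0\le1$, and $\varphi_j\le b_j$ for $j\ge1$. Minkowski's inequality proves the second claim. ∎

### A.3. Proof of Theorem 3.1: Upper Bound

**Parameters.** Let $\zeta=1/(2\gamma+1)$ and $B=n^{\zeta/4}$. Fix integers $k,q$ with
$$\zeta(k-1)/4\ge1+\gamma,\qquad\zeta(3q-1)/4>\gamma.$$
We will choose a large constant $K$, and then a large constant $C_2$. Assume first that $\varepsilon\ge C_2\varepsilon_n$. Set
$$m=\Big\lceil\frac2b+\frac{2k^2}{b^2\log n}\Big\rceil\le N,$$
$$v_j=\frac{K8^j(N+\log n)}n,\qquad v_j'=\frac{K8^jm}n,\qquad\Delta_j=C_1v_j^\gamma .$$

For $C_2$ large, $\Delta_0\le b/2$. Let $J$ be the largest integer with $\Delta_J\le b_J/2$ and $2^J\le4\gamma\log n$. If the second condition fails at $J+1$, then $w_J\le n^{-\gamma}$. If the first fails, then $(2\cdot8^\gamma)^{J+1}>b/(2\Delta_0)$, and so $w_J\le C(\Delta_0/b)^2$. In either case,
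$$bw_J\le n^{-\gamma}+C\Delta_0^2/b.\tag{8}$$

**Allocation of the data.** Use disjoint parts of the pooled sample as follows.

* A *main pool* of $\lfloor n/2\rfloor$ pairs provides the candidates and the pairs $(X',I')$.
* For each $0\le j\le J$, *coarse supply $j$* has volume $v_j$ and $\lfloor2^{-j}n/8\rfloor$ pairs.
* For each $l\ge0$ with $v_l'\le v_J$, *fine supply $l$* has volume $v_l'$ and $\lfloor2^{-l}n/8\rfloor$ pairs.

Both $8^J$ and $(N+\log n)/m$ are polylog. Hence there are at most polylog many supplies, each of size at least $n/\text{polylog}$. Since $N\le Cn^{1-\zeta}$, each has volume at most $n^{-\zeta}\,\text{polylog}$.

Call a cube of coarse supply $j$ *full* if each of its cells holds at least $3qN_j$ pairs. For fine supply $l$, require $2qm_l$ pairs. The expected cell counts are at least $cK4^j(N+\log n)$ and $cKm_l$, respectively. For $K$ large, Chernoff's bound gives two facts:

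* with probability at least $1-n^{-\gamma}$, all coarse cubes are full;
* a given cube of fine supply $l$ fails to be full with probability at most $e^{-4^l}$.

Run Algorithm 1 with the weight (7). At level $j$, coins of mean $\rho_j$ come from coarse supply $j$. The coins $V_i'$ come from the first fine supply $l\ge j$ that has $v_l'\le v_j$ and whose cube at $x$ is full. If there is none, they also come from coarse supply $j$. If the data run out, return an arbitrary point.

**An idealized run.** Condition on the cell counts of all supplies. The pairs within each cell are then i.i.d., independently across cells and supplies. Extend every cell, and the main pool, to an infinite i.i.d. list. Continue to select supplies using the original counts.

In this idealized run the trials are conditionally i.i.d., and Lemma A.2 applies by (5) and (6). It gives $EW^k\le Cn$, and so
$$E(W-B)_+\le CnB^{1-k}\le Cn^{-\gamma}.$$
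Let $a(x)=E[\min(W,B)\mid x,\text{counts}]$. Using (8) and the doubly exponential decay of $w_j$,
$$|a(x)-\rho(x)|\le C\Big(\sum_{j\le J}w_j|\rho_j'(x)-\rho(x)|+\frac{\Delta_0^2}b+n^{-\gamma}\Big).\tag{9}$$
Averaging over the counts,
$$E|\rho_j'(x)-\rho(x)|\le C(v_j')^\gamma+C\sum_{l\ge j}e^{-4^l}(v_{l+1}')^\gamma\le C(8^jm/n)^\gamma.\tag{10}$$

The conditional output law is proportional to $a\,dQ$. Its distance from $G$ is at most $\int|a-\rho|\,dQ\big/\int\rho\,dQ$. By (6), (9), (10) and convexity, the idealized error is at most
$$C\big[(m/n)^\gamma+\Delta_0^2/b\big].$$
The term $(m/n)^\gamma$ is bounded by a constant times the first two terms of (1). If $\varepsilon^{-2}\ge\log n$, then $\Delta_0^2/b$ is bounded by a constant times the third. Otherwise it is at most $n^{-2\gamma}\,\text{polylog}=o(n^{-\gamma})$.

**The data rarely run out.** The right side of (9) is at most $C(\Delta_0+n^{-\gamma})=o(1)$ for all counts. Each trial therefore succeeds with probability at least $c/B$. Except with probability $n^{-\gamma}$, at most $T=\lceil CB\log n\rceil$ trials occur. These use at most
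$$CTN_J\le n^{1-3\zeta/4}\,\text{polylog}=o(n)$$
pairs from the main pool.

The probability that some grid cube contains more than $q$ of the first $T$ candidates is at most
$$T^{q+1}n^{-\zeta q}\,\text{polylog}\le n^{-\gamma}.$$
One candidate uses at most $3N_j$ coins from coarse supply $j$, and at most $\sum_{j\le l}m_j\le2m_l$ from fine supply $l$. Hence the real and idealized runs agree except with probability $3n^{-\gamma}$.

**Small gaps.** If $\varepsilon<C_2\varepsilon_n$, the right side of (1) is of order $\varepsilon_n$. Use $W=(\bar V_N)_+$ with $N=\lceil\varepsilon_n^{-2}\rceil$, and one coarse supply of volume $KN/n$. Since $\rho\ge0$,
$$|EW-\rho|\le N^{-1/2}+C(N/n)^\gamma\le C\varepsilon_n.$$
The comparison with the idealized run is unchanged. ∎

### A.4. Proof of Theorem 3.1: Lower Bound

**Construction.** Let $F$ be uniform. Choose three disjoint open cubes outside $A$, of total volume at most $1/2$. Take smooth nonnegative functions $\omega,\omega',\chi$, compactly supported in the first, second and third cube respectively. Require $\omega\le1$, $\omega=1$ on a smaller cube $R$, $\max\omega'=1$, and $\int\chi=1$.

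Divide $R$ into $M$ equal cubes. Fix a smooth bump with values in $[0,1]$, compactly supported in the open unit cube and equal to one on a subcube. Let $\psi_j$ be its copy in the $j$th cube. It equals one on a set $O_j$ of volume $c/M$.

Put $\tilde\psi_j=\psi_j-\chi\int\psi_j$, $a=M^{-\gamma}$, and $\nu=n/M$. For $\sigma\in\{-1,0,1\}^M$ define
$$\eta_\sigma=\tfrac12+(\tfrac12-2\bar\varepsilon)\,\omega+(\tfrac12-\varepsilon)\,\omega'+a\sum_j\sigma_j\tilde\psi_j .$$
We will choose $M=O(n)$ with $\nu\le\bar\varepsilon^{-2}$, so that $a\le\varepsilon_n\le\bar\varepsilon$. Then $\eta_\sigma\ge1/4$, $\max\eta_\sigma=1-\varepsilon$, and $\|\eta_\sigma\|_\beta\le L_0$.

The proportion $\kappa=\int\eta_\sigma\in[1/2,3/4]$ does not depend on $\sigma$, and $\eta_\sigma=1/2$ on $A$. Thus $h=\eta_\sigma/\kappa$ and $g=(1-\eta_\sigma)/(1-\kappa)$ define members of $\mathcal P(\varepsilon)$ with identical side information.

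**Reduction to one cube.** Let a sampler have error at most $\delta$ on this family. For every $\sigma$,
$$\sum_j|P_\sigma(Z\in O_j)-G_\sigma(O_j)|\le2\delta.$$
By averaging, we can fix $j$ and all other coordinates of $\sigma$ so that the $j$th term is at most $6\delta/M$ for each $\sigma_j=t\in\{-1,0,1\}$. Call the three laws $P_t$. Let $\mathcal E=\{Z\in O_j\}$ and $y_t=(1-\kappa)P_t(\mathcal E)/|O_j|$. Then
$$|y_t-(2\bar\varepsilon-ta)|\le\delta':=C\delta.\tag{11}$$
In both cases below, the assumption to be contradicted implies $\delta'\le a/4$. Then $y_0\in[\bar\varepsilon,3\bar\varepsilon]$ and $P_0(\mathcal E)\ge n^{-2}$.

**Change of measure.** Let $X_1,\dots,X_n$ be the $H$-sample. Put $r_i=\tilde\psi_j(X_i)/\eta(X_i)$, where $\eta$ is the posterior at $t=0$. Then $dP_t/dP_0=\prod_i(1+ta\,r_i)$. Under $P_0$,
$$Er_i=0,\qquad Er_i^2\le C/M,\qquad-C/M\le r_i\le C.$$
For any variable $Y$ and any $\lambda>0$, Jensen's inequality gives
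$$E_0[Y\mid\mathcal E]\le\lambda^{-1}\big(\log E_0e^{\lambda Y}+2\log n\big).$$
Apply this to $Y=\sum r_i^2$ with $\lambda=1$, using $\log E_0e^Y\le C\nu$. When $\nu\ge\log n$, apply it also to $Y=-\sum r_i$ with $\lambda=\sqrt{\log n/\nu}$, using $\log E_0e^{\lambda Y}\le C\lambda^2\nu$. Since $-\sum r_i\le C\nu$ always holds, we obtain
$$E_0\Big[\sum r_i^2\,\Big|\,\mathcal E\Big]\le C(\nu+\log n),\qquad E_0\Big[-\sum r_i\,\Big|\,\mathcal E\Big]\le C\min\big(\nu,\sqrt{\nu\log n}\big).\tag{12}$$
Jensen's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ also give
$$\log\frac{y_t}{y_0}\ge ta\,E_0\Big[\sum r_i\,\Big|\,\mathcal E\Big]-a^2E_0\Big[\sum r_i^2\,\Big|\,\mathcal E\Big],\qquad t=\pm1.\tag{13}$$

Let $\theta>0$ be a small constant. Given a target $\nu_0$, take $M$ to be the least $d$th power with $\nu\le\nu_0$, so that $\nu\asymp\nu_0$. The constants in (12) do not depend on $\theta$.

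**The first two terms.** Take $\nu_0=\theta\max\{1/\bar\varepsilon,\ 1/(\bar\varepsilon^2\log n)\}$, and suppose $\delta'\le a/4$. By (11), $\log(y_1/y_0)\le-a/(6\bar\varepsilon)$. Combining this with (12) and (13) at $t=1$,
$$\tfrac16\le C\bar\varepsilon\min\big(\nu,\sqrt{\nu\log n}\big)+Ca\bar\varepsilon(\nu+\log n)\le C\sqrt\theta+o(1).$$
This is false for small $\theta$. Hence $\delta\gtrsim a\asymp(\nu_0/n)^\gamma$, which gives the first two terms of (1).

**The third term.** If $\log n>\theta\bar\varepsilon^{-2}$, the third term of (1) is $o(n^{-\gamma})$, and the first dominates it. Otherwise take $\nu_0=\theta\bar\varepsilon^{-2}$, and suppose $\delta'\le a^2/(16\bar\varepsilon)$. By (11),
$$y_0^2-y_1y_{-1}\ge a^2-8\bar\varepsilon\delta'\ge a^2/2.$$
Adding (13) for $t=\pm1$ cancels the linear term, so
$$-\frac{a^2}{18\bar\varepsilon^2}\ge\log\frac{y_1y_{-1}}{y_0^2}\ge-Ca^2(\nu+\log n)\ge-\frac{C\theta a^2}{\bar\varepsilon^2}.$$
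This is again false for small $\theta$. Hence $\delta\gtrsim a^2/\bar\varepsilon\asymp\bar\varepsilon^{-1}(n\bar\varepsilon^2)^{-2\gamma}$. ∎

### A.5. Proof of Theorem 3.2

Let $p_A=\max_Ap=s/(\kappa+s)$, which is at least $1/(2L)$. Since $s(1-p_A)=\kappa p_A$,
$$\tau:=p_A(1-p)-s(1-p_A)p=p_A\big(1-(1+\kappa)p\big).\tag{14}$$
By (3), $\tau\,dQ\propto dG$ and $c\le\tau\le1$.

**Part (a).** The lower bound follows from A.4, which used only that $A$ is not dense.

For the upper bound, let $A=\{x_0\}$. In the first expression of (14), replace $p(x)$ and $p_A$ by independent interpolants at $x$ and $x_0$. Divide by $4(1+\Lambda)^2$, and draw a $\pm1$ coin with this conditional mean. Then $\rho=\tau/(4(1+\Lambda)^2)$ satisfies (6) with a constant $b>0$. The bias of the coin is at most $C$ times the sum of the two biases in (4).

Consider one trial that uses $n'$ pooled pairs. Use the weight (2) with
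$$m=\lceil2/b\rceil,\qquad N=\lceil\gamma b^{-2}\log n'\rceil.$$
Then $0\le W\le B:=1+b2^m$, a constant. Build two independent families of supplies, one for $x$ and one for $x_0$, as in A.3 with $n'$ in place of $n$, $J=0$ and $q=1$. Together they use at most $3n'/4$ pairs. Reject if a coarse cube is not full, which has probability $O((n')^{-\gamma})$.

Let $\rho_c$ and $\rho_f$ be the coin means given the counts. Both are within $C(\log n'/n')^\gamma$ of $\rho(x)$. For large $n'$, Hoeffding's inequality gives $E(b-\bar V_N)_+\le2(n')^{-\gamma}$. Expanding the product as in Lemma A.2,
$$EW=\rho_f+O\big((n')^{-\gamma}+(\rho_f-\rho_c)^2\big).$$
By (10), $E|\rho_f-\rho(x)|\le C(n')^{-\gamma}$. So the subprobability law of an accepted candidate is within $C(n')^{-\gamma}$ of $\rho\,dQ/B$ in $L^1$. Enlarging $C$ covers bounded $n'$, where the trial may simply reject.

Give trial $i\le\sqrt{n/2}$ its own $\lfloor n/(2i^2)\rfloor$ pairs. Couple each trial with a trial of the exact rejection sampler, whose success probability is at least $c$. The total error is at most
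$$C\sum_i(1-c)^{i-1}(i^2/n)^\gamma+(1-c)^{\lfloor\sqrt{n/2}\rfloor}\le Cn^{-\gamma}.$$

**Part (b), upper bound.** Use half the pooled sample as a supply of volume $v=(\log n/n)^{1/(2\gamma+1)}$. With probability $1-O(1/n)$, every cell holds at least $cnv$ pairs. In each cube, average $\lfloor cnv\rfloor$ independent interpolating polynomials to form $\bar p$.

The supremum norm of a polynomial on a cube is at most $\Lambda$ times its largest absolute value at $D$ fixed nodes. So (4), Hoeffding's inequality and a union bound give, with probability $1-O(1/n)$,
$$\|\bar p-p\|_\infty\le C\Big(v^\gamma+\sqrt{\frac{\log n}{nv}}\Big)\le Cv^\gamma.$$
Substitute $\bar p$ and $\sup_A\bar p$ into the first expression of (14), and clip to $[0,1]$. The result is uniformly within $Cv^\gamma$ of $\tau$. Rejection sampling on the other half of the sample then has error at most $Cv^\gamma$.

**Part (b), lower bound.** Let $F$ be uniform. Choose a small cube $R\subset A$ and a smooth density $h_0\ge1/2$ that equals its maximum $\bar h\in(1,2)$ throughout $R$. Fix an integer $k>4\gamma$. Divide $R$ into $M\asymp(n/\log n)^{1/(2\gamma+1)}$ equal cubes, with $M$ divisible by $k$.

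Let $\psi_j$ be the copy in cube $j$ of a smooth, compactly supported $\psi$ with $\int\psi=0$ and $\max\psi=\max|\psi|=1$. Put $a=\theta M^{-\gamma}$. For $\mathcal I\subset\{1,\dots,M\}$ define
$$h_{\mathcal I}=h_0+a\sum_{j\in\mathcal I}\psi_j,\qquad\kappa_{\mathcal I}=\frac1{2\max h_{\mathcal I}},\qquad\eta_{\mathcal I}=\kappa_{\mathcal I}h_{\mathcal I}.$$
These mixtures lie in $\mathcal P(\varepsilon)$, and all have $s=1/2$. Moreover,
$$G_{\mathcal I}(R)=|R|\,\frac{1-\kappa_{\mathcal I}\bar h}{1-\kappa_{\mathcal I}} .$$
This takes one common value for all nonempty $\mathcal I$. Since $\bar h>1$, that value differs from $G_\emptyset(R)$ by at least $ca$.

Let $\mathcal L_j=\prod_i(1+a\psi_j(X_i)/\bar h)$, the product being over the $H$-sample. The supports are disjoint, so $dP_{\mathcal I}/dP_\emptyset=\mathcal L_{\mathcal I}:=\prod_{j\in\mathcal I}\mathcal L_j$, and
$$E_\emptyset[\mathcal L_{\mathcal I}\mathcal L_{\mathcal I'}]=(1+|\mathcal I\cap\mathcal I'|\,u)^n,\qquad u=\frac{a^2}{\bar h}\int\psi_1^2\le\frac{a^2}M.\tag{15}$$
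Choose $\theta$ so small that $nu\le\frac12\log M$.

Split the indices into $k$ equal groups, and draw $j_l$ uniformly from group $l$, independently. Write $E_j$ for the average over these indices, and set
$$\Xi=E_j\prod_{l\le k}(1-\mathcal L_{j_l}).$$
Expand $E_\emptyset\Xi^2$ using an independent copy $j'$. If $j_l\ne j_l'$ for some $l$, then (15) does not depend on whether $j_l$ is included, so the alternating sum vanishes. Hence
$$E_\emptyset\Xi^2\le(k/M)^k4^ke^{knu}\le(4k)^kM^{-k/2}=o(a^2).$$

For $S\subset\{1,\dots,k\}$ let $\mathcal I(S)=\{j_l:l\in S\}$. For every sampler, Cauchy–Schwarz gives
$$\Big|\sum_S(-1)^{|S|}E_jP_{\mathcal I(S)}(Z\in R)\Big|=\big|E_\emptyset[\Xi\,\mathbf 1\{Z\in R\}]\big|=o(a).$$
The same alternating sum of the values $G_{\mathcal I(S)}(R)$ has magnitude at least $ca$. The worst-case error is therefore at least
$$2^{-k}(c-o(1))\,a\asymp(\log n/n)^{\beta/(2\beta+d)}.\qquad∎$$
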